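# Levels and Voltage Needed to Approach the Capacity Ceiling of NAND Flash Memory Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what additional voltage levels buy on the multilevel NAND flash memory channel studied by Li, Kavčić and Han. We treat the case in which interference comes only from the neighboring output ($\sigma_A=0$) and the coupling is weak ($0<\sigma_B<1/200$). The supremum $C_\infty$ of the capacity over all finite alphabets is then finite. We prove that coming within $\delta$ of $C_\infty$ takes $\delta^{-1/2-1/(\theta-1)+o(1)}$ levels, where $\theta=dC_\infty/d\log(1/\sigma_B)$, and a peak voltage of $\exp(\delta^{-1/2+o(1)})$. Floating-point alphabets attain both bounds at once, whereas equally spaced alphabets need $\exp(\delta^{-1/2+o(1)})$ levels. The main step shows, without any formula for the optimal inputs, that they make the logarithm of the voltage spread diffusively.

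## 1 Introduction

Storing more bits in a flash cell means programming it to more voltage levels. Widening the voltage range makes room for these levels, but it also strengthens the interference that the cell inflicts on its neighbor. It is therefore natural to ask how far this strategy can go, and at what price.

Li, Kavčić and Han [8] studied a one-dimensional version of the channel model in [1]:
$$
Y_0=X_0+W_0+U_0,\qquad Y_k=X_k+A_kX_{k-1}+B_k(Y_{k-1}-E_{k-1})+W_k+U_k,\quad k\ge1. \tag{1}
$$
Here

- (i) the inputs lie in a finite set $\mathcal X\subset\mathbb R$ of levels;
- (ii) $A_k,B_k,E_k,W_k$ are centered Gaussians with variances $\sigma_A^2,\sigma_B^2,\sigma_E^2,1$;
- (iii) $U_k$ is uniform on a fixed bounded interval;
- (iv) the noise variables are independent of each other and of the input.

For $\sigma_B<1$ and fixed $\mathcal X$, they showed that the operational capacity equals $C(\mathcal X)=\lim_n\frac1{n+1}\max I(X_0^n;Y_0^n)$ and is approached by Markov inputs. We let the alphabet vary, and we assume throughout that
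$$
\sigma_A=0,\qquad 0<\sigma_B<1/200. \tag{2}
$$
Put $C_\infty=\sup_{\mathcal X}C(\mathcal X)$. Among alphabets with $C(\mathcal X)\ge C_\infty-\delta$, let $M(\delta)$ be the least size, $V(\delta)$ the infimum of $\max_{x\in\mathcal X}|x|$, and $M_{\rm eq}(\delta)$ the least size of an equally spaced one. Under (2), Theorem 5.1 gives
$$
M(\delta)=\delta^{-\frac12-\frac1{\theta-1}+o(1)},\qquad \log V(\delta)=\delta^{-\frac12+o(1)},\qquad \log M_{\rm eq}(\delta)=\delta^{-\frac12+o(1)},
$$
where $\theta=dC_\infty/d\log(1/\sigma_B)\in(1,1.3)$. An alphabet of optimal order is a floating-point format with about $\frac12\log_2\frac1\delta$ exponent bits and $\frac1{\theta-1}\log_2\frac1\delta$ mantissa bits.

Informally, the channel is invariant under scaling at high voltage, and a good code uses this freedom by letting its log-voltage wander. In $1/\delta$ cells it visits $\delta^{-1/2}$ octaves. It also makes occasional jumps by a factor $\delta^{-1/(\theta-1)}$, and every octave must have enough levels to exploit such a jump.

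The finiteness of $C_\infty$ is the phenomenon found by Koch, Lapidoth and Sotiriadis [7] for channels that heat up, and our proof of it follows their use of an output density scaled by the past. They give conditions for boundedness, but no rate of saturation. The cost of a finite constellation was studied by Wu and Verdú [13] and by Ma, Wu and Yang [9] for the memoryless Gaussian channel under a power constraint. There the gap is exponentially small in the number of levels, and the optimal input is explicit. Here the gap is polynomial, and no formula is known for $C_\infty$ or for the optimal inputs. We know of no earlier rate for (1).

Our method is to show that nearly optimal block codes can be glued at bounded cost. This forces the optimal output to have finite mutual information between past and future, and the theory of mixing sequences then yields the diffusive behavior. We borrow Kemperman's mixture argument [6] and the classical blocking argument for variances [5]. Lemma 2.3 is in the spirit of [11], and Lemma 4.4 is a quantitative relative of the dichotomy in [3].

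Section 2 introduces the scale-free channel. Section 3 develops the gluing, and Section 4 proves the diffusive estimates. Section 5 contains the main theorem, and two computations are deferred to the appendices.

## 2 The Scale-Free Channel

Logarithms are natural, $G$ is a standard Gaussian, $h$ is differential entropy and $h_2$ is binary entropy. Positive constants $K,c$ may change from line to line. They may depend on the channel and on parameters held fixed, but never on block lengths. Put
$$
\Lambda=\log(1/\sigma_B),\qquad \gamma_0=-\mathbf E\log|G|=0.6351\ldots,\qquad \lambda=\mathbf E\log|B_1|=-\Lambda-\gamma_0 .
$$

Dropping $W,U,E$ from (1) leaves
$$
Z_k=X_k+B_kZ_{k-1}, \tag{3}
$$
with $Z_0=1$ unless stated otherwise. Write $L_k=\log|Z_k|$, $T_k=Z_k/Z_{k-1}$ and $m_k(x)=\mathbf E[L_k|X=x]$. An *input law* is a law on words $x\in\mathbb R^n$ with $\mathbf E\log^+|X_k|<\infty$. It is *finite* if its support is finite. For $t>1$ define
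$$
F_t(\nu;i,j)=I(X;Z_{i+1}^j|Z_1^i)-t\,\mathbf E[L_j-L_i],\qquad F_t(\nu)=F_t(\nu;0,n),\qquad \Psi_n(t)=\sup_\nu F_t(\nu).
$$
Finite laws give the same supremum: round toward zero, and use Fatou's lemma and the lower semicontinuity of mutual information.

The quantity $F_t(\nu;i,j)$ is additive over adjacent stretches of time. Given $Z_1^i$, the ratios $T_{i+1}^j$ are those produced by the input $X_{i+1}^j/Z_i$ from the state $1$. Hence, by the chain rule,
$$
F_t(\nu;i,j)+I(T_1^i;T_{i+1}^j)=F_t(\text{law of }X_{i+1}^j/Z_i)\le\Psi_{j-i}(t). \tag{4}
$$
So $\Psi_n$ is subadditive in $n$, and $\Psi(t)=\lim\Psi_n(t)/n=\inf\Psi_n(t)/n$ is a convex function. For a mixture $\nu=\sum q_j\nu_j$ with label $J$,
$$
F_t(\nu)=\sum q_jF_t(\nu_j)+I(J;Z),\qquad 0\le I(J;Z)\le H(J). \tag{5}
$$

For $b\ne0$ and $0<s\le0.3$ we will use
$$
\mathbf E\log|a+bG|\ge\mathbf E\log|bG|,\qquad \mathbf E|a+bG|^{-s}\le\min\{\mathbf E|bG|^{-s},\,K|a|^{-s}\}. \tag{6}
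$$
These hold because the Gaussian density is symmetric and unimodal, and because the density of $a+bG$ is at most $1/|a|$ on $[-|a|/2,|a|/2]$.

The next lemma is proved in Appendix A.

**Lemma 2.1.**

a) $\Psi_1(t)$ is finite, and $\Psi(t)-t\Lambda$ does not depend on $\sigma_B$. The function $\Psi(t)+t\lambda$ is nonincreasing, and $\limsup_{t\to\infty}(\Psi_1(t)+t\lambda)\le0$.

b) $|\Psi(t)-t\Lambda+\log(t-1)|$ is bounded on $(1,2]$ by an absolute constant.

c) $\Psi(9/8)\le\frac98\Lambda+1.85$ and $\Psi(1.3)\ge1.3\Lambda+0.94$.

By (2), $\Lambda>5.29$, so $\Psi(9/8)<\Psi(1.3)$. Thus $\Psi$ attains its minimum $\Psi_*$, and every minimizer lies in $(1,1.3)$. Fix one minimizer $\theta$, and an interval $\Theta=[\theta-2s_0,\theta+2s_0]\subset(1,1.3)$. Parts a) and c) give
$$
\Psi(t)+t\lambda\ge0.114\qquad(1<t\le1.3). \tag{7}
$$

Fix $t_1>2$ with $\Psi_1(t_1)+t_1\lambda\le0.005$. Then fix $p\in(0,0.3]$ so small that $\beta=(\mathbf E|B_1|^p)^{1/p}<1$ satisfies $t_1(\log\beta-\lambda)\le0.005$. For a word $x$, with the convention $x_0=1$, define the *envelope* $g_k$ by
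$$
e^{pg_k}=\sum_{j=0}^k\beta^{pj}|x_{k-j}|^p .
$$
The *age* $a_k$ is the least $j$ whose term in this sum is at least $e^{pg_k}/(j+2)^2$. It exists because $\sum_{j\ge0}(j+2)^{-2}<1$.

Part b) below plays the role of the indecomposability lemma of [8], for which we no longer have a noise floor.

**Lemma 2.2.** Fix a word $x$.

a) For $0<s\le0.3$,
$$
\mathbf E|Z_k|^p\le e^{pg_k},\qquad \mathbf E|Z_k|^{-s}\le Ke^{-sg_k+0.08a_k}.
$$
Moreover $\log|x_k|-K\le m_k\le g_k$ and $\|L_k-g_k\|_4\le K(1+a_k)$.

b) Let $Z,Z'$ follow (3) after time $i$, from possibly random states $Z_i,Z_i'$. If $k-a_k>i$, the total variation distance between the laws of $Z_{k+1}$ and $Z_{k+1}'$ is at most
$$
K(a_k+2)^{1/2}e^{-c(k-a_k-i)}\big(\mathbf E|e^{-g_i}(Z_i-Z_i')|^{p/2}\big)^{1/2}.
$$

*Proof.* a) The first bound follows from $|a+b|^p\le|a|^p+|b|^p$. With $j=a_k$, repeated use of (6) gives
$$
\mathbf E|Z_k|^{-s}\le K|x_{k-j}|^{-s}(\mathbf E|B_1|^{-s})^j\le Ke^{-sg_k}(j+2)^{2s/p}(\beta^s\mathbf E|B_1|^{-s})^j .
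$$
The function $\log\mathbf E|G|^{-s}-s\gamma_0$ increases on $[0,0.3]$. Since $\mathbf E|G|^{-0.3}=2^{-0.15}\Gamma(0.35)/\sqrt\pi<1.295$, it stays below $0.07$. So $\log(\beta^s\mathbf E|B_1|^{-s})\le0.075$, which proves the second bound. The remaining claims follow from these two bounds, (6), and the inequalities of Jensen and Markov.

b) Drive both chains by the same noise, and put $j=k-a_k$. Then
$$
Z_j-Z_j'=(Z_i-Z_i')B_{i+1}\cdots B_j,\qquad |x_j|\ge\beta^{j-i}e^{g_i}(a_k+2)^{-2/p}.
$$
Also $\mathbf E|B_1|^{p/2}<\beta^{p/2}$. By (6) and the Cauchy–Schwarz inequality, $\mathbf E|Z_j'/Z_j-1|^{p/4}$ obeys the stated bound. Two Gaussians with equal means and standard deviations in ratio $r$ are at total variation distance at most $\min(1,|r-1|)$. This gives the bound at time $j+1$, and the distance cannot increase later. ∎

We will combine part b) with the *maximal coupling* [4]. Two Markov chains with the same, possibly time-dependent, transitions can be coupled so that, for all $k$ at once, the probability that they differ at some time $\ge k$ equals their total variation distance at time $k$.

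The following lemma, proved in Appendix B, turns couplings into information bounds.

**Lemma 2.3.** Let $X$ take finitely many values and determine the input word. Let $Z$ be the output of (3) from a fixed nonzero state, and let $Z'$ be any random vector on the same probability space. Put $J=\{k:Z_k\ne Z_k'\}$ and $\pi_k=\mathbf P(k\in J)$. Then
$$
I(X;Z)\le I(X;Z')+2\sum_kh_2(\pi_k)+\sum_k\mathbf E\big[\mathbf 1\{k\in J\cup(J+1)\}\log(K(1+T_k^2))\big].
$$

## 3 Gluing

In this section, we show that $\Psi_n-n\Psi$ is bounded. All constants are uniform in $t\in\Theta$.

For a law on words of length $n$, put
$$
\Phi_t(\nu)=F_t(\nu)-n\Psi(t),\qquad \widetilde\Phi_t(\nu)=\Phi_t(\nu)-t\,\mathbf E[g_n-m_n]\le\Phi_t(\nu).
$$
Let $\kappa_n(t)=\Psi_n(t)-n\Psi(t)\ge0$. The *weight* $w_t(\mathcal A)$ of a set of words is the supremum of $\exp\Phi_t(\nu)$ over finite laws on $\mathcal A$. By (5) and the log-sum inequality, $w_t$ is countably subadditive. The total weight is $e^{\kappa_n(t)}\ge1$.

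We estimate weights with (4) and two bounds on single stretches. First, if $\pm(m_j-m_i)\ge u$ on the support of $\nu$, then for $s>0$ with $t\mp s>1$,
$$
F_t(\nu;i,j)\le\Psi_{j-i}(t\mp s)-su. \tag{8}
$$
Second, if $a_k=j$ on the support of $\nu$, then
$$
F_t(\nu;k-j,k)\le j\Psi(t)-0.1j+K. \tag{9}
$$
Indeed, in this case $m_k-m_{k-j}\le j\log\beta+K\log(j+2)$ by Lemma 2.2. So the left side of (9) is at most
$$
j\Psi_1(t_1)+(t_1-t)j\log\beta+K\log(j+2)\le j(0.01-t\lambda)+K\log(j+2),
$$
and (7) applies.

Call a word of length $n$ *$b$-regular* if $a_n\le b$ and, for all $k\le n$, both $m_k\le bk$ and $a_k\le\max(b,k/2)$. For independent $X\sim\nu$ of length $n$ and $X'\sim\nu'$, let $\nu*_v\nu'$ be the law of the word $(X,e^{g_n(X)+v}X')$. We write $*$ for $*_0$, and glue from left to right. The envelope of the glued word at time $n+k$ is at most $g_n(X)+v+g_k(X')$, with equality if $v=0$.

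**Lemma 3.1.** Fix $b$. Let $\nu$ be any input law, let $\nu'$ be a finite law on $b$-regular words, and let $0\le v\le4$. Then
$$
\widetilde\Phi_t(\nu*_v\nu')\ge\widetilde\Phi_t(\nu)+\Phi_t(\nu')-K .
$$
The output $Z$ can be coupled with an output $Z'$ of $X'$, independent of $(X,Z_1^n)$, so that $\mathbf P(Z_{n+k}\ne e^{g_n+v}Z_k')\le Ke^{-ck}$.

*Proof.* Condition on $(X,Z_1^n)$ and rescale. The second block is then sent from the state $y=Z_ne^{-g_n-v}$, and $\mathbf E|y|^p\le1$. By regularity and Lemma 2.2 b), the maximal coupling with $Z'$ fails at time $k$ with probability at most $K(1+|y|)^{p/4}e^{-ck}$.

Regularity and $m_k\ge\lambda k$ also give $\|\log|Z_k'/Z_{k-1}'|\|_2\le Kk$. By Lemma 2.3 and the Cauchy–Schwarz inequality, the information carried by the second block from the state $y$ is at least $I(X';Z')-K(1+|y|)^p$. Now use
$$
I(X,X';Z)\ge I(X;Z_1^n)+I(X';Z|X,Z_1^n),
$$
the bound on the glued envelope, and the fact that $g-m\le K$ at the end of a regular word. ∎

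**Lemma 3.2.** We have $\kappa_n(t)\le K$. The weight of the words that are not $b$-regular tends to $0$ as $b\to\infty$, uniformly in $n$ and $t\in\Theta$.

*Proof.* Let $\bar\kappa_n=\max_{k\le n}\kappa_k(t)$. Pointwise convergence of convex functions is locally uniform, so $\kappa_k\le0.05k+K$ on $\Theta$. By (4), (8) and (9),
$$
w_t(m_k>bk)\le e^{\bar\kappa_n+(K-cb)k},\qquad w_t(a_n=j)\le Ke^{\bar\kappa_n-0.1j},
$$
and $w_t(a_k=j)\le Ke^{\bar\kappa_n-0.05j}$ when $j>k/2$. Summing, the irregular words have weight at most $\eta(b)e^{\bar\kappa_n}$, where $\eta(b)\to0$.

Fix $b$ with $\eta(b)\le1/2$, and let $n$ satisfy $\kappa_n=\bar\kappa_n$. Some finite law on $b$-regular words then has $\Phi_t\ge\kappa_n-1$. Gluing $r$ copies of it gives $\kappa_{rn}\ge r(\kappa_n-K)$. Since $\kappa_{rn}=o(r)$, we get $\kappa_n\le K$. Both claims follow. ∎

Fix $b_0$ such that the words that are not $b_0$-regular have weight at most $1/4$. From now on an omitted subscript means $t=\theta$, and a finite law is *$d$-good* if $\Phi(\nu)\ge-d$. For every length $k$, fix a $1$-good law $\nu_k^\circ$ on $b_0$-regular words. By Lemma 3.1, gluing boundedly many $d$-good laws on $b$-regular words gives a $d'$-good law, with $d'$ independent of the lengths.

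Put
$$
\phi(s)=\Psi(\theta+s)+\Psi(\theta-s)-2\Psi_* .
$$
As $\theta$ is a minimizer, $\Psi(\theta\pm s)-\Psi_*\le\phi(s)$. So (8), (9) and Lemma 3.2 give, for $0<s\le s_0$,
$$
w(a_k=j)\le Ke^{-0.1j},\qquad w(|m_j-m_i|\ge u)\le Ke^{(j-i)\phi(s)-su}. \tag{10}
$$

**Lemma 3.3.** Let $\nu$ be $d$-good. Then:

a) $F(\nu;i,j)\ge(j-i)\Psi_*-d-K$;

b) $\mathbf E|L_k-g_k|\le K(1+d)$ for all $k$;

c) if $\nu(\mathcal A)>0$, then $\nu(\mathcal A)\log(1/w(\mathcal A))\le d+K$, and $\nu(\cdot|\mathcal A)$ is $(d+K)/\nu(\mathcal A)$-good.

*Proof.* For a), apply (4) and Lemma 3.2 to the other two stretches. For b), (5) and (10) give $-d\le K-0.1\,\mathbf Ea_k+H(a_k)$, while $H(a_k)\le0.05\,\mathbf Ea_k+K$. Now use Lemma 2.2. For c), (5) gives $-d\le\nu(\mathcal A)\Phi(\nu(\cdot|\mathcal A))+K$. ∎

## 4 Delocalization

In this section, we prove that the log-voltage spreads neither faster nor slower than $n^{1/2+o(1)}$. We first pass to a stationary limit of optimal outputs.

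For each $N$, choose a finite set of words of length $N$ and a law $\mu_N$ maximizing $F$ on it, such that $F(\mu_N)\ge\Psi_N(\theta)-N^{-2}$. Write $Q_\nu$ for the output law of $\nu$. By the Kuhn–Tucker conditions, $D(Q_{\delta_x}\|Q_{\mu_N})-\theta m_N(x)=F(\mu_N)$ on the support of $\mu_N$. Averaging over $\nu=\mu_N(\cdot|\mathcal A)$ gives
$$
F(\mu_N)=F(\nu)+D(Q_\nu\|Q_{\mu_N})\le F(\nu)-\log\mu_N(\mathcal A).
$$
Thus $\mu_N(\mathcal A)\le e\,w(\mathcal A)$. By (10) and Lemma 2.2, under $\mu_N$,
$$
\|L_j-L_i\|_4\le K/s\qquad\text{if }0<s\le s_0\text{ and }(j-i)\phi(s)\le2. \tag{11}
$$

Choose $i$ uniformly from $\{0,\dots,N\}$, and continue $(L_{i+k}-L_i)_k$ by constants beyond its ends. By (11) these sequences are tight. Let $(S_k)_{k\in\mathbb Z}$ be a subsequential limit in distribution. Its increments $\Delta_k=S_k-S_{k-1}$ are stationary.

**Lemma 4.1.**

a) $\|S_n\|_4\le K/s$ if $0<s\le s_0$ and $n\phi(s)\le2$.

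b) $I(\Delta_{-\infty}^0;\Delta_1^\infty)<\infty$.

c) Let $\mathcal E\subset\mathbb R^{2n+1}$ be closed. Suppose that for all $N$ and $n\le i\le N-n$, some $d$-good law of length $N$ puts $(L_{i+k}-L_i)_{|k|\le n}$ in $\mathcal E$ with probability at least $\eta$. Then $\mathbf P((S_k)_{|k|\le n}\in\mathcal E)\ge e^{-(d+K)/\eta}$.

*Proof.* Part a) follows from (11).

b) Let $\bar\nu$ be the average over $n\le i\le N-n$ of the laws of $X_{i-n+1}^{i+n}/Z_{i-n}$ under $\mu_N$. By (4), (5) and Lemma 3.3 a), $F(\bar\nu)\ge2n\Psi_*-K$. Applying (4) to $\bar\nu$ gives
$$
I(T_1^n;T_{n+1}^{2n})\le2\Psi_n(\theta)-F(\bar\nu)\le K .
$$
Let $N\to\infty$, using lower semicontinuity, and then let $n\to\infty$.

c) Let $\nu$ be the given law, and put $\mu'=(1-1/N)\mu_N+\nu/N$. In (5) the label carries information at least $D(Q_\nu\|Q_{\mu'})/N$. Since $F(\mu')\le\Psi_N(\theta)$, this divergence is at most $d+K$. By data processing, the event has probability at least $e^{-(d+K)/\eta}$ under $Q_{\mu'}$. Its probability under $Q_{\mu_N}$ is smaller by at most $1/N$. Average over $i$ and pass to the limit, using that $\mathcal E$ is closed. ∎

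Up to null sets, invariant events are determined both by the past and by the future. By b), the invariant $\sigma$-field therefore has finite entropy, and there are at most countably many ergodic components. On each component the joint law of past and future is absolutely continuous with respect to the product law. So its absolute regularity coefficients are less than $1$.

Berbee's theorem [2, Theorem 4.2] states that for a stationary ergodic sequence these coefficients tend to $1-1/r$ for some $r\in\{1,2,\dots,\infty\}$. If $r<\infty$, the past and future tail $\sigma$-fields coincide and have $r$ atoms. On each atom, the blocks of $r$ terms form a stationary, absolutely regular sequence.

We call these atoms *phases* and $r$ their *period*. Each phase is determined by the past and by the future, so b) also holds conditionally on it. We write $\omega(j)\to0$ for its mixing coefficients.

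**Lemma 4.2.** Fix an integer $R$. If $u\to0$ along a sequence of pairs $(u,n)$ with $\|uS_n\|_4\le1$, then
$$
\limsup u^2\,\mathbf E(S_{Rn}+S_{-Rn})^2\le2R .
$$

*Proof.* The variable $S_{Rn}+S_{-Rn}$ is a sum of $2R$ block sums of length $n$, half of them with a minus sign. Its conditional mean on a phase is bounded, by periodicity. Delete $j$ terms between two blocks and apply the covariance inequality for mixing sequences. This shows that $u^2$ times their conditional covariance is $O(\omega(j)^{1/2}+ju)$, so it tends to $0$. On each phase only the $2R$ diagonal terms remain. The fourth moment bound allows us to sum over phases. ∎

**Proposition 4.3.** For every $\epsilon\in(0,1)$, $\phi(s)\le Ks^{2-\epsilon}$ on $(0,s_0]$.

*Proof.* **Step 1.** Let $A\ge2$ be a large constant. We claim that for small $s$,
$$
0<\phi(2s)\le4\phi(s)\ \text{ and }\ A\le n\phi(s)\le2A\quad\Longrightarrow\quad\mathbf E(S_n+S_{-n})^2\ge c/s^2. \tag{12}
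$$

For $t=\theta\mp s$, (8) gives $w_t(|m_n|>A'/s)\le Ke^{n\phi(2s)-A'}$. This is at most $1/4$ for some integer $A'\le8A+K$. Divide $[-A'/s,A'/s]$ into intervals of length $1/s$. By subadditivity there are finite laws $\nu_\pm$ on $b_0$-regular words, each with $m_n$ confined to one interval, such that $\Phi_{\theta\mp s}(\nu_\pm)\ge-\log(5A')$. Hence
$$
\Phi(\nu_\pm)\ge n(\Psi(\theta\mp s)-\Psi_*)-\log(5A')\mp s\,\mathbf E_{\nu_\pm}m_n .
$$
Both laws are therefore $(A'+\log5A')$-good. Adding the two inequalities and using $\Phi\le K$, we obtain
$$
s(\mathbf E_{\nu_+}m_n-\mathbf E_{\nu_-}m_n)\ge A-2\log(5A')-K\ge5
$$
if $A$ is large enough. So $g_n(x_+)-g_n(x_-)\ge3/s-K$ for all words $x_\pm$ in the two supports.

Consider $\nu^\circ_{i-n}*\nu_-*\nu_+*\nu^\circ_{N-i-n}$. By Lemma 3.3 b), under this law $L_{i+n}-2L_i+L_{i-n}$ differs from $g_n(x_+)-g_n(x_-)$ by an error of bounded mean absolute value. For small $s$ it is thus at least $1/s$ with probability at least $1/2$. Lemma 4.1 c) proves (12).

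**Step 2.** Fix a large $R$. Suppose that there are arbitrarily small $s$ with $0<\phi(2s)\le4\phi(s)$ and $\phi(Rs)\le R^{2-\epsilon}\phi(s)$. Put
$$
n'=\lceil R^{\epsilon-2}/\phi(s)\rceil,\qquad n=\lceil AR^{2-\epsilon}\rceil\,n' .
$$
For small $s$, (12) applies to $n$, while $n'\phi(Rs)\le2$. Lemmas 4.1 a) and 4.2 then give
$$
\limsup s^2\,\mathbf E(S_n+S_{-n})^2\le KAR^{-\epsilon}.
$$
For $R$ large this contradicts (12).

Consequently, for all small $s$, the value of $\phi(s)/s^{2-\epsilon}$ is at most the larger of its values at $2s$ and $Rs$. Iterating shows that it is bounded. ∎

In particular, $S_n/n\to0$ in probability, by Lemma 4.1 a).

Call a set *$(n,\epsilon)$-thin* if it is a union of at most $n^{1/2-\epsilon}$ closed unit intervals. Let $\mathrm{tm}(y_1,\dots,y_n)$ be the trimmed mean, that is, the average of the empirical quantile function over $[1/4,3/4]$. It commutes with translations and is continuous under weak convergence of empirical laws. It also satisfies $|\mathrm{tm}(y)-\mathrm{tm}(y')|\le\frac2n\sum|y_k-y_k'|$. Put
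$$
\Gamma_n=\mathrm{tm}(S_1,\dots,S_n)-\mathrm{tm}(S_{-1},\dots,S_{-n}).
$$

**Lemma 4.4.** Conditionally on any phase, at least one of the following holds:

a) $\Gamma_n\to0$ almost surely;

b) for every $\epsilon>0$, $\mathbf P(S_n\in\mathcal O)\to0$ uniformly over $(n,\epsilon)$-thin sets $\mathcal O$.

*Proof.* Let $r$ be the period, and let $\mathsf T$ be the shift by $r$.

Suppose first that the sums $S_{rk}$ are tight after subtracting constants $z_k$. Then $z_{k+l}-z_k-z_l$ is bounded, so $z_k$ is within bounded distance of a linear function. Its slope is zero, because $S_n/n\to0$. So the sums themselves are tight. Schmidt's theorem [12] says that tight partial sums of a stationary ergodic sequence form a coboundary: $S_{rk}=\zeta\circ\mathsf T^k-\zeta$ for some random variable $\zeta$. By the ergodic theorem, the empirical laws of $(S_k+\zeta)_{1\le k\le n}$ and $(S_{-k}+\zeta)_{1\le k\le n}$ have the same limit. This gives a).

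Suppose now that no centering makes the sums tight. We take $r=1$; in general one treats $S_{rk}$ and enlarges the intervals to absorb the fewer than $r$ remaining increments. Put $f_k(u)=|\mathbf Ee^{\mathrm iuS_k}|$. By Lévy's criterion, there is $\eta>0$ such that $\inf_kf_k(u)^2<1-\eta$ for some arbitrarily small $u>0$.

For integers $j,R$ and $k'\ge Rk$,
$$
1-f_k(u/j)^2\ge j^{-2}(1-f_k(u)^2),\qquad f_{k'}(u)\le f_k(u)^R+\delta_R(u), \tag{13}
$$
where $\delta_R(u)\to0$ as $u\to0$, uniformly in $k,k'$. The first inequality comes from $1-\cos jv\le j^2(1-\cos v)$. The second follows by iterating
$$
f_{k+l}(u)\le f_k(u)f_l(u)+16\,\omega(j)+2j|u|\,\mathbf E|\Delta_1|,
$$
which is obtained by deleting at most $j$ terms before the junction.

Fix $\gamma>0$ with $\gamma^2<1-\eta$, and put $R_j=\lfloor j^{2+\epsilon}\rfloor$. Choose $j_0$ so large that $(1-\eta/j^2)^{R_j/2}\le\gamma/2$ for $j\in\{j_0,j_0+1\}$. For these two values of $j$ and all small $u$, (13) shows that
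$$
f_k(u)^2\le1-\eta\quad\Longrightarrow\quad f_{k'}(u/j)\le\gamma\ \text{ for all }k'\ge R_jk .
$$
By continuity, the hypothesis holds for one fixed $k$ on some open interval of small $u$. Consecutive numbers of the form $j_0^a(j_0+1)^b$ have ratios tending to $1$. So every sufficiently small $u>0$ is reached from this interval by repeated divisions by $j_0$ and $j_0+1$. We conclude that for some $u_0\le1$ and $K$, depending on $\gamma$,
$$
f_k(u)\le\gamma\qquad\text{whenever }0<|u|\le u_0\text{ and }k\ge K|u|^{-2-\epsilon}. \tag{14}
$$

Split $S_n$ into $J=\lceil\log n/\log(1/\gamma)\rceil$ blocks of nearly equal length. Let $S_n'$ be the sum of independent copies of these blocks. By (14), its characteristic function has modulus at most $1/n$ for $n^{-1/2+\epsilon/2}\le|u|\le u_0$, once $n$ is large. Esseen's inequality [10] bounds the probability of any unit interval by $K/u_0$ times the integral of this modulus over $[-u_0,u_0]$. Hence $\mathbf P(S_n'\in\mathcal O)\le Kn^{-\epsilon/2}$.

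Let $I_0<\infty$ be the information between past and future on the phase. The divergence between the joint law of the blocks and the product of their laws is at most $JI_0$. By data processing,
$$
\limsup_n\sup_{\mathcal O}\mathbf P(S_n\in\mathcal O)\le\limsup_n\frac{JI_0+\log2}{\frac\epsilon2\log n-\log K}=\frac{2I_0}{\epsilon\log(1/\gamma)}.
$$
Letting $\gamma\to0$ gives b). ∎

We now transfer this to all nearly optimal laws.

**Proposition 4.5.** Fix $d$ and $\epsilon>0$. As $n\to\infty$, $\mathbf P(L_n\in\mathcal O)\to0$ uniformly over $d$-good laws of length $n$ and $(n,\epsilon)$-thin sets $\mathcal O$.

*Proof.* Suppose that the probability is at least $4\eta>0$ along a sequence of laws $\nu$ and sets $\mathcal O$. By Lemmas 3.2 and 3.3 c), we may condition on $b$-regularity for a large fixed $b$. The probability stays at least $3\eta$, and $d$ increases by a constant.

For $i\ge n$, consider $\nu_i^\circ*_v\nu*\nu^\circ_{N-i-n}$ with $v=0$ and with $v=4$. Use the same first $i$ inputs and outputs in both. Couple both middle blocks, as in Lemma 3.1, with a single output $Z'$ of $\nu$, and put $L_k'=\log|Z_k'|$. The limits below are as $n\to\infty$, uniformly in $i$ and $N$.

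With probability tending to $1$, we have $L_{i+n}=g_i+v+L_n'$ and $|g_i-L_i|\le\log n$. So $L_n'\in\mathcal O$ places $L_{i+n}-L_i$ in the closed $(\log n+4)$-neighborhood $\mathcal O'$ of $\mathcal O$. This neighborhood is $(n,\epsilon/2)$-thin for large $n$.

The last time at which the coupling fails is tight. For each fixed $k$, the variables $L_k'$ and $L_{i+k}-g_i$ are also tight, by regularity and Lemma 3.3 b). Therefore
$$
\mathrm{tm}(L_{i+1},\dots,L_{i+n})-g_i-\mathrm{tm}(L_1',\dots,L_n')\to v
$$
in probability. So the statistics $\Gamma_n$ of the two sequences $(L_{i+k}-L_i)_k$ differ by at least $2$ with probability tending to $1$.

For one of the two values of $v$, the closed event $\{S_n\in\mathcal O',\,|\Gamma_n|\ge1\}$ thus holds for $(L_{i+k}-L_i)_k$ with probability at least $\eta$. By Lemma 4.1 c), its probability for the limit process is bounded away from $0$. But by Lemma 4.4 this probability tends to $0$ on every phase, a contradiction. ∎

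## 5 Main Results

**Theorem 5.1.** Let $\sigma_A=0$ and $0<\sigma_B<1/200$. Then $\Psi$ has a unique minimizer $\theta\in(1,1.3)$, and
$$
C_\infty=\Psi(\theta),\qquad\theta=\frac{dC_\infty}{d\log(1/\sigma_B)}.
$$
As $\delta\to0$,
$$
M(\delta)=\delta^{-\frac12-\frac1{\theta-1}+o(1)},\qquad\log V(\delta)=\delta^{-\frac12+o(1)},\qquad\log M_{\rm eq}(\delta)=\delta^{-\frac12+o(1)}.
$$
One family of floating-point alphabets attains the first two rates simultaneously. Moreover, $(\theta-1)\log(1/\sigma_B)$ lies between two positive absolute constants.

*Proof.* We prove the bounds with $\Psi_*$ in place of $C_\infty$. The upper bounds will show that the two are equal.

**Proof of $C(\mathcal X)\le\Psi_*$.** In (1), put $\xi_k=W_k+U_k-E_k$ and $Z_k=Y_k-E_k$. Then $Z_k=(X_k+\xi_k)+B_kZ_{k-1}$. Revealing $W,U,E$ to the receiver gives $I(X;Y)\le I(X;Z|\xi)$.

If $\mathcal X\subset[-V,V]$ with $V\ge1$, then $\mathbf E|Z_k|^p\le KV^p$, and $Z_k$ has density at most $1$. So $\mathbf E|L_k|$ is bounded in $k$, and $\mathbf P(-K\le L_k\le\log V+K)\ge3/4$.

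Cut time into $r$ blocks of length $n$. Let $\nu_l$ be the conditional law of $((X_k+\xi_k)/Z_{ln})_{ln<k\le(l+1)n}$ given $\xi$ and $Z_0^{ln}$. The increments of $L$ telescope, so
$$
I(X_0^{rn};Y_0^{rn})\le rn\Psi_*+\sum_{l<r}\mathbf E\,\Phi(\nu_l)+O(1)\qquad(r\to\infty).
$$
Since $\Phi\le K$, we get $C(\mathcal X)\le\Psi_*+K/n$ for every $n$, as desired.

**Proof of the lower bound on $V$.** Suppose that $C(\mathcal X)\ge\Psi_*-1/n$. For a suitable input and some $l$, the last display gives $\mathbf E\Phi(\nu_l)\ge-2$. As $\Phi\le K$, the law $\nu_l$ is $d$-good with probability at least $3/4$, where $d$ depends on neither $n$ nor $\mathcal X$.

Hence some realization $\nu$ of $\nu_l$ is $d$-good and puts its final log-output in a fixed interval of length $\log V+2K$ with probability at least $1/2$. Proposition 4.5 gives $\log V\ge n^{1/2-o(1)}$.

**Proof of the lower bounds on $M$ and $M_{\rm eq}$.** The law $\nu$ just found is supported on $\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_k$ is an affine image of $\mathcal X$. Fix $\epsilon\in(0,1/2)$ and put
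$$
u=\frac{(1-\epsilon)\log n}{\theta-1}.
$$
Call an integer $j$ *rich* for $\mathcal X_k$ if $[e^j,e^{j+1})$ contains at least $e^u/\log^2n$ points of $\mathcal X_k$. We claim that, for large $n$, some $\mathcal X_k$ has at least $n^{1/2-\epsilon}$ rich integers.

Suppose not. For $n/2\le k<n$, form a law $\nu^{(k)}$ as follows. Take the first $k$ letters from $\nu$. Append the letter $e^{g_k+u}\zeta$, with $\zeta$ independent and uniform on $[1,2]$. Then glue on $\nu^\circ_{n-k-1}$.

The first $k$ letters form a $(d+K)$-good law. The new letter raises the envelope by at most $u+K$, and
$$
I(\zeta;Z_{k+1}|X_1^k,Z_1^k)\ge u+\mathbf E[g_k-L_k]-h(B_1)\ge u-K .
$$
By Lemmas 3.1 and 3.3, $\Phi(\nu^{(k)})\ge-(\theta-1)u-K$. Now choose $k$ uniformly at random. From (5) and Lemma 3.2,
$$
I(k;Z)\le(1-\epsilon)\log n+K. \tag{15}
$$

However, $k$ can be decoded. Let the receiver find the first $j$ with $\mathrm{dist}(Z_j,\mathcal X_j)>|Z_{j-1}|\log n$. With probability tending to $1$, the following all hold:

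- $|B_j|\le\log n$ for every $j\le n$;
- $|Z_k|\le e^{g_k}\sqrt{\log n}$, by Lemma 2.2;
- no rich integer for $\mathcal X_{k+1}$ is within distance $2$ of $g_k+u$, by Proposition 4.5 and Lemma 3.3 b).

The first condition prevents the receiver from stopping before time $k+1$. If it does not stop then, the new letter is within $2e^{g_k}\log^{3/2}n$ of a point of $\mathcal X_{k+1}$. By the third condition there are at most $3e^u/\log^2n$ relevant points. The letter is uniform on an interval of length $e^{g_k+u}$, so this has probability $O(1/\sqrt{\log n})$. Fano's inequality gives $I(k;Z)\ge(1-o(1))\log n$, contradicting (15).

The claim yields $|\mathcal X|\ge n^{1/2-\epsilon}e^u/\log^2n$, which is the bound on $M$. If $\mathcal X$ is equally spaced and $j<j'-1$ are rich for $\mathcal X_k$, then $\mathcal X_k$ has spacing at most $e^{j+1}$ and diameter at least $e^{j'}/2$. So $\log|\mathcal X|\ge n^{1/2-\epsilon}-3$.

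**Proof of the upper bounds.** Fix $0<\epsilon<1/6$ and $0<s<\theta-1$. For large $n$, put
$$
N=n^3,\qquad\ell=\lceil\log^2n\rceil,\qquad\rho=\ell^2n^{1/2+\epsilon},\qquad q=\lceil n^{1/s}\rceil .
$$
Let $\mathcal X$ consist of the integers $\pm a2^j$, with $0\le a<2q$ and $j\ge0$, of modulus at most $e^{3\rho}$. Then $|\mathcal X|\le Kq\rho$. We will show that
$$
C(\mathcal X)\ge\Psi_*-K\ell^6/n. \tag{16}
$$
Since $\mathcal X$ lies in a set of at most $3e^{3\rho}$ consecutive integers, this gives $C_\infty=\Psi_*$ and all three upper bounds, on letting $\epsilon\to0$ and $s\to\theta-1$.

**Step 1: typical words.** Put $\chi_k=s(m_k-m_{k-1})+0.08a_{k-1}$. Let $\mathcal W$ be the set of words of length $N$ such that:

1. $a_k\le\ell$ for all $k$;
2. $|m_j-m_i|\le\ell(j-i)^{1/2+\epsilon}$ for all $i<j$;
3. for each integer $0\le u\le\log n$, any $n$ consecutive indices include at most $3\ell^2ne^{-u}$ with $\chi_k\ge u$.

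By (10), the words violating condition 1 have weight $o(1)$. For condition 2, use (10) with parameter $s_0(j-i)^{-1/2-\epsilon}$. By Proposition 4.3, the weight is at most $KN^2e^{-s_0\ell}=o(1)$.

If condition 1 holds and condition 3 fails, some window contains $r=\lceil\ell ne^{-u}\rceil$ indices with $\chi_k\ge u$, at mutual distances greater than $\ell$. Fix these indices and the ages $j=a_{k-1}$. The stretches $(k-1-j,k]$ are disjoint. By (8), (9) and Lemma 3.2, each contributes a factor $Ke^{-u-0.02j}$ to the weight. The total weight is therefore at most
$$
\sum_uKN\binom nr(Ke^{-u})^r\le KN\ell\,(K/\ell)^\ell=o(1).
$$
Thus $w(\mathcal W)\ge1/2$.

**Step 2: a block that returns to its initial level.** For a word in $\mathcal W$, the average of $m_{i+n}-m_i$ over $i=0,n,\dots,N-n$ lies in $[-\ell,\ell]$. This difference changes by at most $2\ell$ when $i$ increases by one. So $|m_{i+n}-m_i|\le\ell$ for some $i$.

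There are polynomially many choices for $i$ and for $h_*=\lfloor m_i\rfloor$. By subadditivity, some $K\ell$-good law on $\mathcal W$ uses a single choice. By Lemma 3.3 a), it has $F(\nu;i,i+n)\ge n\Psi_*-K\ell$.

The contribution to $F(\nu;i,i+n)$ of each realization of $Z_1^i$ is at most $n\Psi_*+K$. Also, $|L_i-h_*|+|L_{i+n}-h_*|$ has mean at most $K\ell$. We can therefore fix a realization for which
$$
|L_i-h_*|\le K\ell,\qquad I(X;Z_{i+1}^{i+n})\ge n\Psi_*-K\ell \tag{17}
$$
under the conditional law.

Relabel the times $i,\dots,i+n$ as $0,\dots,n$, retaining the envelope and ages of the long word. Multiply letters and states by a constant so that $h_*$ becomes $2\rho$. Then $\rho\le g_k\le3\rho$ throughout the block, and $g_0,g_n,L_0$ are within $K\ell$ of $2\rho$.

**Step 3: rounding and thermal noise.** Round each letter $x_k$ toward zero to $\bar x_k\in\mathcal X$. The error is at most $1+|x_k|/q$. Send independent copies of the rounded block through (1), one after another.

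Given the inputs, $\mathbf E|Y_k|^p\le|x_k|^p+K+\beta^p\mathbf E|Y_{k-1}|^p$. By induction, the state $Y_0$ preceding each block has $\mathbf E|Y_0|^p\le e^{2p\rho+K\ell}$. This state is independent of the block's word. Given the word, the proof of Lemma 2.2 a) yields
$$
\mathbf E|Y_k|^p\le e^{pg_k+K\ell}\quad(k\ge0),\qquad\mathbf E|Y_k|^{-s}\le Ke^{-sg_k+0.08a_k}\quad(k>\ell). \tag{18}
$$
For the second bound we use that $|x_{k-a_k}|\ge e^\rho(\ell+2)^{-2/p}$ dominates the rounding error and the bounded shift $U$.

From a state $y$, the transitions of (1) with input $\bar x_k$ and of (3) with input $x_k$ are at total variation distance at most $K(1+|x_k|/q)/|y|$. This is seen by conditioning on $W,U,E$. Let $\tau_k$ be the mean of that distance at $y=Y_{k-1}$, given the word, and put $\tau_0=1$. Using $\min(1,z)\le z^s$, (18) and $|x_k|\le Ke^{m_k}$, we get
$$
\tau_k\le K\min(1,e^{\chi_k}/n)+Ke^{\ell-s\rho}\qquad(k>\ell+1).
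$$
Condition 3 now gives $\sum_{k=0}^n\tau_k\le K\ell^3$.

For $0\le k\le n$, let $Y^{(k)}$ start from $Y_0$, follow (1) through time $k$, and follow (3) with unrounded letters afterwards. Let $Y^{(-1)}=Z$. Couple $Y^{(k-1)}$ and $Y^{(k)}$ to agree before time $k$, and then use the maximal coupling.

At any given time they differ with probability at most $\tau_k$. By Lemma 2.2 b), condition 1 and the moment bounds, this probability is at most $n^{-3}$ after time $k+K\ell$. Composing these couplings gives a coupling of $Z$ and $Y$ with
$$
\sum_k\mathbf P(Z_k\ne Y_k)\le K\ell\sum_k\tau_k+1\le K\ell^4 .
$$

Finally, $\mathbf E|T_k|^{p/2}\le e^{K\ell^2}$. This follows from the Cauchy–Schwarz inequality and the analogue of (18) for $Z$, with exponent $p$ in place of $s$. For $k\le\ell+1$ one bounds the negative moment by iterating (6) back to $Z_0$. So Lemma 2.3 and (17) give
$$
I(\bar X_1^n;Y_1^n)\ge n\Psi_*-K\ell^6
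$$
for each block. Mutual information is superadditive over independent input blocks, and (16) follows.

**Proof of the statements on $\theta$.** Everything above holds for an arbitrary minimizer $\theta$. Since the exponent of $M(\delta)$ determines $\theta$, the minimizer is unique.

By Lemma 2.1 a), $C_\infty=\min_t[(\Psi(t)-t\Lambda)+t\Lambda]$ is a concave function of $\Lambda$ whose supergradients are the minimizers. So it is differentiable, with derivative $\theta$. Lemma 2.1 b) and $\Psi(\theta)\le\Psi(1+1/\Lambda)$ show that $y=(\theta-1)\Lambda$ satisfies $y-\log y\le K$ for an absolute constant $K$. This confines $y$ to a compact subinterval of $(0,\infty)$. ∎

## 6 Conclusion and Future Work

For $\sigma_A=0$ and $0<\sigma_B<1/200$, we have found the exponents governing the number of levels and the voltage needed to approach the capacity ceiling. The voltage exponent is the same throughout this range. The level exponent is determined by the sensitivity of the ceiling to the coupling strength.

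Several questions remain open. The bound $1/200$ comes from the estimates in Lemma 2.1 c), and we have not proved the theorem for larger $\sigma_B$. When $\sigma_A>0$, the receiver no longer knows the channel state, and the additive noise can no longer be absorbed into the input, so a new converse is needed. Finally, our $o(1)$ terms come from a compactness argument and are not effective. We do not know whether $\sqrt\delta\,\log V(\delta)$ converges.

# Appendices

## A Proof of Lemma 2.1

Multiplying $X_k$ and $Z_k$ by $\sigma_B^{-k}$ turns (3) into the same channel with $\sigma_B=1$, and adds $n\Lambda$ to $L_n$. So $\Psi_n(t)-nt\Lambda$ does not depend on $\sigma_B$, and we may take $\sigma_B=1$. By (6), $m_n\ge\lambda n$, which gives the monotonicity in a).

**Upper bounds.** For any density $r$,
$$
\Psi_1(t)\le\sup_x\mathbf E[-\log r(x+G)-t\log|x+G|]-h(G).
$$
Take $r(z)\propto(1+z^2/t)^{-t/2}$. The integrand is a decreasing function of $|x+G|$, so the supremum is at $x=0$. Hence $\Psi_1(t)+t\lambda\le D(\mathcal N(0,1)\|r)$, which tends to $0$ as $t\to\infty$.

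Next take $r(z)=\frac{4(t-1)}t\max(1,8|z|)^{-t}$. Since $\mathbf E\log^+\frac1{8|x+G|}\le\frac18\sqrt{2/\pi}$,
$$
\Psi_1(t)\le\log\frac{2t}{t-1}+(t-1)\log8+\frac t8\sqrt{2/\pi}-h(G).
$$
This proves finiteness and the upper bound in b). At $t=9/8$ the right side is $1.843\ldots$

**Lower bounds.** Let $1<t\le2$ and $0<\eta\le1$. Let $\zeta^*$ have density proportional to $|z|^{-t}$ on $|z|\ge10$. Let the $\zeta_k$ be independent, distributed as $\zeta^*$ with probability $\eta$ and zero otherwise. Set
$$
r_0=1,\qquad X_k=\zeta_kr_{k-1},\qquad r_k=r_{k-1}\sqrt{1+\zeta_k^2},\qquad y_k=Z_k/r_k .
$$
Then $\mathbf E[y_k^2|X]=1$. By Jensen's inequality, $\mathbf E\log|y_k|\le(1-\eta)(\mathbf E\log|y_{k-1}|-\gamma_0)$. So $\limsup_k\mathbf E\log|y_k|\le-\gamma_0(1-\eta)/\eta$.

The chain rule gives $I(X;Z)\ge\sum_kI(\zeta_k;\zeta_k+y_{k-1}G\,|\,y_{k-1})$. Suppose that the event $\zeta_k=0$ can be detected with error probability at most $\varepsilon_0\le1/2$. Then the $k$th term is at least
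$$
h_2(\eta)-h_2(\varepsilon_0)+\eta\big(h(\zeta^*)-h(G)-\mathbf E\log|y_{k-1}|\big).
$$
Also,
$$
\mathbf EL_n\le n\eta(\mathbf E\log|\zeta^*|+0.005),\qquad h(\zeta^*)-t\,\mathbf E\log|\zeta^*|=\log\frac{2\cdot10^{1-t}}{t-1}.
$$
Therefore
$$
\Psi(t)\ge h_2(\eta)-h_2(\varepsilon_0)+\eta\Big(\log\frac{2\cdot10^{1-t}}{t-1}-h(G)-0.01\Big)+(1-\eta)\gamma_0 .
$$
Taking $\eta=1$ and $\varepsilon_0=0$ completes b).

For c), take $t=1.3$ and $\eta=0.3$, and declare $\zeta_k=0$ when $|\zeta_k+y_{k-1}G|<7$. The noise $y_{k-1}G$ is symmetric and unimodal with variance $1$. By Gauss's inequality, $\mathbf P(|y_{k-1}G|\ge v)\le4/(9v^2)$. The density of $|\zeta^*|$ is at most $0.03$, so the error probability is at most
$$
0.7\cdot\frac4{441}+0.3\cdot0.03\int_3^\infty\frac{2\,dv}{9v^2}<0.0071 .
$$
The lower bound is then at least $0.6108-0.0423-0.0668+0.4446>0.94$. ∎

## B Proof of Lemma 2.3

Put $O=(J,Z_{J^c})$. This is a function of $(J,Z')$, so
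$$
I(X;Z)\le I(X;O)+I(X;Z_J|O)\le I(X;Z')+H(J)+I(X;Z_J|O).
$$
Let $f_X$ denote densities of $Z$ given $X$. Let $r$ denote densities for the Markov chain with the same initial state whose ratios $T_k$ are independent standard Cauchy variables.

For $S\subset\{1,\dots,n\}$, put $q_S=\mathbf P(J=S|X,Z_{S^c})$. The conditional density of $Z_S$ given $X$, $Z_{S^c}$ and $J=S$ is at most $f_X(Z_S|Z_{S^c})/q_S$. By the Markov property,
$$
\frac{f_X(Z_S|Z_{S^c})}{r(Z_S|Z_{S^c})}=\Pi_S\prod_{k\in S\cup(S+1),\ k\le n}\frac{f_X(Z_k|Z_{k-1})}{r(Z_k|Z_{k-1})}.
$$
Here $\Pi_S$ is the product of $r(Z_{b+1}|Z_{a-1})/f_X(Z_{b+1}|Z_{a-1})$ over the maximal intervals $[a,b]$ of $S$ with $b<n$.

The variable $\Pi_S$ is a function of $(X,Z_{S^c})$. It has mean $1$, because $Z_{S^c}$ is a Markov chain given $X$. Hence $\mathbf E[\mathbf 1\{J=S\}\Pi_S/q_S]\le1$ for each $S$. Multiplying by $\mathbf P(J=S)$, summing over $S$ and applying Jensen's inequality gives $\mathbf E\log(\Pi_J/q_J)\le H(J)$.

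Each one-step ratio in the product is at most $\sigma_B^{-1}\sqrt{\pi/2}\,(1+T_k^2)$. Using $r(\cdot|Z_{J^c})$ as a test density for $I(X;Z_J|O)$, we obtain
$$
I(X;Z_J|O)\le H(J)+\sum_k\mathbf E\big[\mathbf 1\{k\in J\cup(J+1)\}\log(K(1+T_k^2))\big].
$$
Since $H(J)\le\sum_kh_2(\pi_k)$, the lemma follows. ∎

## References

[1] M. Asadi, X. Huang, A. Kavčić and N. P. Santhanam, Optimal detector for multilevel NAND flash memory channels with intercell interference, *IEEE J. Sel. Areas Commun.* 32 (2014).

[2] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.* 2 (2005); arXiv:math/0511078.

[3] R. C. Bradley, On the dissipation of partial sums from a stationary strongly mixing sequence, *Stochastic Process. Appl.* 54 (1994).

[4] S. Goldstein, Maximal coupling, *Z. Wahrsch. Verw. Gebiete* 46 (1979).

[5] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, 1971.

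[6] J. H. B. Kemperman, On the Shannon capacity of an arbitrary channel, *Indag. Math.* 36 (1974).

[7] T. Koch, A. Lapidoth and P. P. Sotiriadis, Channels that heat up, *IEEE Trans. Inf. Theory* 55 (2009); arXiv:0805.4583.

[8] Y. Li, A. Kavčić and G. Han, On the capacity of multilevel NAND flash memory channels, arXiv:1601.05677.

[9] Y. Ma, Y. Wu and P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

[10] V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.

[11] Y. Polyanskiy and Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, *IEEE Trans. Inf. Theory* 62 (2016).

[12] K. Schmidt, *Cocycles on Ergodic Transformation Groups*, Macmillan, 1977.

[13] Y. Wu and S. Verdú, The impact of constellation cardinality on Gaussian channel capacity, *Proc. 48th Allerton Conference*, 2010.
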